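# The prediction horizon of information criteria using bounded phi-divergences for categorical data

Claude

*Autonomous unpublished manuscript*

A model for $K$ categories is chosen from $n$ observations and is judged by its expected phi-divergence from a future sample of size $m$. No condition is imposed on the true cell probabilities. For every bounded phi-divergence, the minimax regret of selection among $2^q$ candidate distributions is shown to tend to zero if and only if $\min(m,K)=o\{n\ln(2+n/q)\}$. When $q\le n\le m$ and $K>2m$, the regret is obtained up to logarithmic factors in two cases. It is $(q/n)^{n/(2m)}$ for the total variation, which is the worst rate over Lipschitz phi. It is $(q/n)^{\min(1/2,\,n/m)}$ for a completely monotone class containing the power divergences with $-1/2\le\lambda<0$. Both rates are attained by an information criterion that extrapolates the sample divergence with one explicit Laguerre kernel. A consequence is the threshold $n/\ln n$ for the size of a validation sample when $m=n$.

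Keywords: model selection; risk; sparse tables; minimax regret; power divergence; Laguerre polynomials.

## 1. Introduction

The criterion of Akaike (AIC, 1973) evaluates a fitted model on independent future data. The size of the future sample plays no role there, because the log-likelihood is linear in the sample proportions. Ogasawara (2017) replaced the log-likelihood ratio by the $\phi$-divergence (Csiszár, 1963; Ali & Silvey, 1966), with a future sample as large as the current one. For a fixed table and a correct model, he found that Akaike's penalty still removes the leading bias, and defined the $\phi$ information criterion ($\phi$IC). He left open its behavior outside the power family of Cressie and Read (1984).

In a sparse table the nonlinearity of $\phi$ matters, and the best model depends on the future sample size $m$. This paper asks for which $m$ any criterion can find that model, and how accurately.

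Earlier work on selection concerns the divergence from the true distribution, i.e., $m=\infty$. With unrestricted $K$, the smallest total variation can be attained within the factor 3 (Yatracos, 1985) and no smaller factor (Bousquet, Kane & Moran, 2019). Modak, Balakrishnan and Suresh (2025) gave a similar lower bound for the Hellinger distance. If the output need not be a candidate, the factor 2 is attained for the total variation with optimal sample size (Kale, Shaeiri & Talwar, 2026; Aamand et al., 2026). Estimating the total variation from one given distribution requires about $K/\ln K$ observations (Valiant & Valiant, 2011; Jiao, Han & Weissman, 2018).

Finite $m$ has been studied mainly for the number of unseen species (Good & Toulmin, 1956). This number is predictable for $m=o(n\ln n)$ (Orlitsky, Suresh & Wu, 2016; Valiant & Valiant, 2016), with error exponent $\min(1/2,n/m)$ (Polyanskiy & Wu, 2019). Hao and Orlitsky (2020) obtained a logarithmic gain in effective sample size for other additive functionals. The scale $n\ln n$ is therefore familiar for single functionals.

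It will be shown that the horizon for selection among $2^q$ candidates is $n\ln(2+n/q)$, for every bounded $\phi$-divergence. For large tables and $m\ge n$, the exponent of the regret will be determined for the total variation and for a class of smooth divergences. For $m\ge2n$, the former exponent is only half of that for species. To my knowledge, the dependence on $q$, the necessity for all bounded $\phi$, these rates for selection, and the criterion attaining them are new.

## 2. The extrapolated $\phi$-divergence

Let $\mathbf p=(N_1,\dots,N_K)'/n$ be the proportions in $n$ independent observations from $\boldsymbol\pi_0$. For a probability vector $\boldsymbol\pi$, put

$$D_\phi(\mathbf p,\boldsymbol\pi)=\sum_{k=1}^K\pi_k\phi(p_k/\pi_k),\tag{2.1}$$

where $\phi$ is convex and not affine, $\phi(1)=0$, $\phi(0)=\phi(0+)$, and $0\phi(v/0)=v\phi'(\infty)$ with $\phi'(\infty)=\lim_{x\to\infty}\phi(x)/x$. The divergence is *bounded* if $\phi(0)$ and $\phi'(\infty)$ are finite. This is assumed everywhere except in Section 5.

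Define $\psi(x)=\phi(0)+\phi'(\infty)x-\phi(x)$ and $\psi^*(x)=x\psi(1/x)$. Both functions are continuous, concave, nondecreasing, zero only at 0, and $o(x)$ at infinity. We have

$$D_\phi(\mathbf p,\boldsymbol\pi)=\psi(1)-\sum_k\pi_k\psi(p_k/\pi_k)\in[0,\psi(1)],\tag{2.2}$$

where terms with $\pi_k=0$ vanish. Subadditivity and Jensen's inequality give

$$|D_\phi(\mathbf p,\boldsymbol\pi)-D_\phi(\tilde{\mathbf p},\tilde{\boldsymbol\pi})|\le\psi(\|\mathbf p-\tilde{\mathbf p}\|_1)+\psi^*(\|\boldsymbol\pi-\tilde{\boldsymbol\pi}\|_1).\tag{2.3}$$

Let $\mathbf p^*$ be the proportions in $m$ future observations, with expectation $\mathrm E^*$. The risk is

$$R_m(\boldsymbol\pi)=\mathrm E^*D_\phi(\mathbf p^*,\boldsymbol\pi),\qquad R_\infty(\boldsymbol\pi)=D_\phi(\boldsymbol\pi_0,\boldsymbol\pi).\tag{2.4}$$

The risk of a fit $\hat{\boldsymbol\pi}$ in Ogasawara (2017, Equation (2.11)) is $\{2n/\phi''(1)\}\mathrm ER_n(\hat{\boldsymbol\pi})$.

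Rates will be given under either of two conditions, each with its own exponent $\gamma$.

- **(L)** $\phi$ is Lipschitz. Put $\gamma=n/(2m)$.
- **(CM)** $\phi''$ is completely monotone on $(0,\infty)$, and $\phi(x)=\phi(0)+O(\sqrt x)$ as $x\to0$. Put $\gamma=\min(1/2,n/m)$.

The total variation, $\phi(x)=|x-1|$, satisfies (L). Condition (CM) holds for the power divergences, where $\phi''(x)=x^{\lambda-1}$, when $-1/2\le\lambda<0$. This range includes the Freeman–Tukey statistic. It also holds for the Jensen–Shannon divergence, for $(x-1)^2/(x+1)$ and for $e^{1-x}+x-2$.

Suppose that $n\le m<\infty$. For a complexity level $q\ge1$, write

$$t=\frac mn,\qquad \Lambda_q=\frac n{2m}\max\{\ln(n/q),0\}.$$

Fix an infinitely differentiable $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Let $L_j$ be the Laguerre polynomials. When $\Lambda_q\ge3/2$, set $S=2\Lambda_q-2$ and

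$$w_{ij}=\int_0^\infty\chi_0(s-S)\,e^{-s}L_i(ts)L_j(s)\,ds\qquad(i,j=0,1,\dots).\tag{2.5}$$

With $f_k(j)=m\pi_k\psi\{j/(m\pi_k)\}$, the *extrapolated $\phi$-divergence* is

$$\hat R_q(\boldsymbol\pi)=\psi(1)-\frac1n\sum_{k=1}^K\sum_{i=0}^{N_k-1}\sum_{j=0}^\infty w_{ij}\{f_k(j+1)-f_k(j)\}.\tag{2.6}$$

The series converges absolutely by Lemma 2. When $\Lambda_q<3/2$, set $\hat R_q=0$. Note that the kernel involves neither $\phi$ nor $K$. If $m=n$ and the cutoff is removed, $(w_{ij})$ is the identity matrix and (2.6) reduces to $D_\phi(\mathbf p,\boldsymbol\pi)$.

**Theorem 1.** *Assume that the divergence is bounded, that (L) or (CM) holds, and that $n\le m<\infty$. There is a constant $A$, depending only on $\phi$ and $\chi_0$, such that with*

$$\mathrm{pen}(q)=A(1+\Lambda_q)^3(q/n)^\gamma,\tag{2.7}$$

*we have, for all $K$, $\boldsymbol\pi_0$, nonrandom $\boldsymbol\pi$ and $y\ge q\ge1$,*

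$$\Pr\{|\hat R_q(\boldsymbol\pi)-R_m(\boldsymbol\pi)|>\sqrt{y/q}\;\mathrm{pen}(q)\}\le e^{-y}.\tag{2.8}$$

All proofs are in the appendix. Let the competing models $\mathcal M_1,\mathcal M_2,\dots$ be finitely many finite sets of probability vectors. Choose $q_a\ge1$ with $\sum_a|\mathcal M_a|e^{-q_a}\le1$. The extrapolated $\phi$IC is defined as

$$\mathrm E\phi\mathrm{IC}(a)=\min_{\boldsymbol\pi\in\mathcal M_a}\hat R_{q_a}(\boldsymbol\pi)+\mathrm{pen}(q_a).\tag{2.9}$$

**Corollary 1.** *Under the conditions of Theorem 1, let $\hat{\boldsymbol\pi}$ be the minimizer within the model having the smallest* $\mathrm E\phi\mathrm{IC}$. *Then, for every $\boldsymbol\pi_0$,*

$$\mathrm ER_m(\hat{\boldsymbol\pi})\le\min_a\Big\{\min_{\boldsymbol\pi\in\mathcal M_a}R_m(\boldsymbol\pi)+6\,\mathrm{pen}(q_a)\Big\}.\tag{2.10}$$

The leading constant is one, and no model has to be correct. A continuous model can be replaced by a $\delta$-net in $\|\cdot\|_1$ at the cost $\psi^*(\delta)$, by (2.3). For a Lipschitz model on a bounded parameter set, $\ln|\mathcal M_a|$ is then the number of parameters times a logarithmic factor. Thus $q$ takes the place of the dimension in the AIC.

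## 3. The minimax regret and the prediction horizon

For an integer $q\ge1$, define

$$\mathrm{Reg}=\mathrm{Reg}(n,m,K,q)=\sup_{|\mathcal M|\le2^q}\ \inf_{\hat{\boldsymbol\pi}}\ \sup_{\boldsymbol\pi_0}\Big\{\mathrm ER_m(\hat{\boldsymbol\pi})-\min_{\boldsymbol\pi\in\mathcal M}R_m(\boldsymbol\pi)\Big\}.\tag{3.1}$$

The infimum is over all rules, possibly randomized, that choose a member of $\mathcal M$ from $n$ observations. The next result shows that the exponents in (2.7) cannot be improved.

**Theorem 2.** *Let $1\le q\le n\le m<\infty$ and $K>2m$. Assume either that $\phi(x)=|x-1|$ with $\gamma=n/(2m)$, or that the divergence is bounded and satisfies (CM) with $\gamma=\min(1/2,n/m)$. Then*

$$c\,(1+\Lambda_q)^{-7}(q/n)^\gamma\le\mathrm{Reg}\le C\,(1+\Lambda_q)^3(q/n)^\gamma,\tag{3.2}$$

*where $c,C>0$ depend only on $\phi$.*

Since $\Lambda_q\le\gamma\ln(n/q)\le2\Lambda_q$, the gap in (3.2) is logarithmic in the rate itself. The theorem therefore remains informative when $m/n$ grows. Up to logarithms, the rate $\sqrt{q/n}$ persists until $m=2n$ under (CM). For the total variation it is lost at every fixed ratio $m/n>1$. Hence Ogasawara's choice $m=n$ is the largest fixed ratio that permits this rate for all Lipschitz $\phi$.

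The boundary of consistent selection needs neither (L) nor (CM).

**Theorem 3.** *Fix any bounded $\phi$-divergence. Let $n\to\infty$, and let $K$, $q$ and $m\in\{1,2,\dots,\infty\}$ depend arbitrarily on $n$. Then*

$$\mathrm{Reg}\to0\quad\text{if and only if}\quad\frac{\min(m,K)}{n\ln(2+n/q)}\to0.\tag{3.3}$$

Theorem 3 also applies to the original risk with $m=n$, for fitted models of unrestricted dimension.

**Corollary 2.** *Let the divergence be bounded, $m=n$, and $q\le n^{1-\delta}$ for a fixed $\delta>0$. Hold out $n_1\to\infty$ observations, and apply at most $2^q$ arbitrary fitting methods to the others.*

*(a) If $n_1\ln n/n\to\infty$, one of the fits can be selected so that the expected excess of its $R_n$ over the smallest one tends to zero, uniformly in $K$, $\boldsymbol\pi_0$ and the methods. The same holds for the fits to all $n$ observations whenever the expected largest $\|\cdot\|_1$-change on refitting tends to zero.*

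*(b) If $n_1=O(n/\ln n)$ and $K\ge n$, no rule using only the fitted vectors and the held-out observations has the uniform property in (a), even for two methods.*

For the maximum likelihood fits of the saturated model, of models constant on the classes of a partition, and of two-way independence, the change on refitting is at most $4n_1/n$. For these models, $n_1\approx n/\sqrt{\ln n}$ meets both requirements of (a).

## 4. A numerical illustration

Take $\phi(x)=(\sqrt x-1)^2/2$, so that $\psi(x)=\sqrt x$. Let $\boldsymbol\pi_0$ have $0.6n$ cells of probability $1/n$ and one cell of probability 0.4. Candidate 1 is uniform on the small cells, and Candidate 2 is concentrated on the large cell. As $n\to\infty$ with $t$ fixed, their risks tend to $1-\sqrt{0.6/t}\,\mathrm E\sqrt{Z(t)}$ and $1-\sqrt{0.4}$, where $Z(t)$ is Poisson with mean $t$.

Table 1. Limiting risks of the two candidates

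| | $m=n$ | $m=2n$ | $m=\infty$ |
|---|---|---|---|
| Candidate 1 | 0.401 | 0.305 | 0.225 |
| Candidate 2 | 0.368 | 0.368 | 0.368 |

Neither candidate has parameters, so the $\phi$IC compares the sample divergences. These converge in probability to the first column (see Lemma 3). At $m=2n$ the $\phi$IC therefore has limiting regret about 0.06. By Corollary 1, the regret of the E$\phi$IC is $O(n^{-1/2}\ln^3n)$.

## 5. Discussion

Boundedness cannot be dropped from Theorem 3. If $\phi(0)=\infty$ and $m<\infty$, every candidate with two positive entries has infinite risk. Suppose instead that $\phi(0)<\infty=\phi'(\infty)$. Take the candidate $(\delta,\frac12-\delta,\frac12)$, the truth $(\frac1{2n},0,1-\frac1{2n})$, and the versions of both with the first two cells exchanged. All observations fall in the third cell with probability at least $1/2$. Letting $\delta\to0$ gives $\mathrm{Reg}=\infty$ for $K\ge3$.

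The likelihood nevertheless has a special position. If the ratios between candidates are bounded, Hoeffding's inequality gives Kullback–Leibler regret $O(\sqrt{q/n})$ for all $m$ and $K$. No bounded divergence shares this property for all ratio bounds. Indeed, each candidate in our lower bounds is at most twice the average candidate. Mixing in a small fixed proportion of that average bounds the ratios, and by (2.3) the necessity in Theorem 3 survives.

The results are worst-case statements on the scale of $D_\phi$. They concern sparse or misspecified tables, and do not resolve the differences of order $1/n$ among correct models in a fixed table. The constant $A$ has not been calibrated for practical use. The exact logarithmic factors remain open, as do the rates for $-1<\lambda<-1/2$, where only Theorem 3 applies, and the case $\lambda>0$ with restricted candidates.

## Appendix

Below, $c$ and $C$ are positive constants depending at most on $\phi$ and $\chi_0$. A Poisson variable with mean $x$ is denoted by $Z(x)$, and $P_j(x)=e^{-x}x^j/j!$. For $f$ of at most linear growth,

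$$\frac d{dx}\mathrm Ef\{Z(x)\}=\mathrm E[f\{Z(x)+1\}-f\{Z(x)\}].\tag{A.1}$$

If $g$ is concave and nondecreasing with $g(0)=0$, then

$$|g(\xi x)-g(x)|\le|\xi-1|\,g(x)\qquad(\xi\ge0).\tag{A.2}$$

Consider $U(r)=\sum_k\mathrm Ef_k\{\mathrm{Bin}(r,\pi_{0k})\}$. It is concave and nondecreasing in the integer $r$, with $U(0)=0$ and $U(m)\le m\psi(1)$. Thus $|U(r)-U(m)|\le\psi(1)|r-m|$. Taking $r=Z(m)$ gives, for every bounded divergence,

$$\Big|R_m(\boldsymbol\pi)-\psi(1)+\frac1m\sum_k\mathrm Ef_k\{Z(m\pi_{0k})\}\Big|\le\psi(1)m^{-1/2}.\tag{A.3}$$

Under (CM), Bernstein's theorem gives a nonzero measure $\kappa$ on $(0,\infty)$ with

$$\psi(x)=\int(1-e^{-vx})\,\kappa(dv),\qquad\psi(x)\le C(x+\sqrt x).\tag{A.4}$$

### A.1 Proof of Theorem 1

We recall some classical facts (for the Laguerre polynomials see Szegő, 1975, Chapters 5 and 7). The functions $\ell_j(s)=e^{-s/2}L_j(s)$ form an orthonormal basis of $L^2(0,\infty)$, and $|\ell_j|\le1$. Put $J(x)=J_0(2\sqrt x)$, where $J_0$ is the Bessel function, so that $|J|\le1$. The Hankel transform $H\rho(x)=\int_0^\infty\rho(s)J(sx)ds$ is a unitary involution of $L^2(0,\infty)$. For $0\le z<1$ and $u=1/(1-z)$,

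$$\begin{gathered}\sum_jz^je^{-s}L_j(s)=ue^{-us},\qquad H[ue^{-us}](x)=e^{-x/u},\\ H[e^{-s}L_j]=P_j,\qquad\sum_iP_i(x)L_i(s)=J(sx).\end{gathered}\tag{A.5}$$

The operator $\mathcal D\rho=-(s\rho')'+s\rho/4$ satisfies $\mathcal D\ell_j=(j+\frac12)\ell_j$. Call $\rho$ *regular* if it is smooth on $[0,\infty)$ and it and all its derivatives decay exponentially. For such $\rho$, integration by parts gives

$$\sum_j(j+\tfrac12)^{2k}\langle\rho,\ell_j\rangle^2=\|\mathcal D^k\rho\|_2^2.\tag{A.6}$$

Three lemmas are needed. The first is a radial form of the convolution inequalities of Werner (1984), proved here directly.

**Lemma 1.** *For regular $\rho$, both $\sup_x\sum_j|H[\rho\ell_j](x)|$ and $\sup_j\int_0^\infty|H[\rho\ell_j](x)|dx$ are at most $3\|\mathcal D\rho\|_2$.*

Proof. Let $Q_{lj}=H[\ell_l\ell_j]$. By (A.5), for $0<y,z<1$,

$$\sum_{l,j}y^lz^jQ_{lj}(x)=\frac1{1-yz}\exp\Big\{-x\frac{(1-y)(1-z)}{1-yz}\Big\}.\tag{A.7}$$

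The Hardy–Hille formula (Szegő, 1975, Theorem 5.1) states that

$$\sum_j\frac{j!\,x^kL_j^{(k)}(x)^2}{(j+k)!}\,w^j=\frac{w^{-k/2}}{1-w}e^{-2xw/(1-w)}I_k\Big(\frac{2x\sqrt w}{1-w}\Big).$$

Set $w=yz$ and use $\sum_{k\in\mathbb Z}\theta^kI_k(v)=e^{v(\theta+1/\theta)/2}$ with $\theta=\sqrt{y/z}$. Comparison with (A.7) gives

$$Q_{j+k,j}(x)=Q_{j,j+k}(x)=\frac{j!}{(j+k)!}x^ke^{-x}L_j^{(k)}(x)^2\ge0.$$

Letting $z\uparrow1$ in (A.7) shows that $\sum_jQ_{lj}(x)=1$. Integrating (A.7) shows that $\int Q_{lj}(x)dx=1$. Finally, $H[\rho\ell_j]=\sum_l\langle\rho,\ell_l\rangle Q_{lj}$, and $\sum_l|\langle\rho,\ell_l\rangle|\le3\|\mathcal D\rho\|_2$ by (A.6) and the Cauchy–Schwarz inequality. Q.E.D.

**Lemma 2.** *For $t\ge1$, $S\ge1$, $x\ge0$ and $0\le z<1$,*

$$\sum_j\Big|P_j(tx)-\sum_iP_i(x)w_{ij}\Big|\le CSe^{-S/2},\tag{A.8}$$

$$\sum_j|w_{ij}|\le CS^3e^te^{(t-1)S/2},\tag{A.9}$$

$$\Big|\sum_jw_{ij}z^j\Big|\le CtS^2e^{(t/2-1)_+(S+1)}\frac1{i+1}\sum_{j=0}^iz^j.\tag{A.10}$$

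Proof. Write $\chi(s)=\chi_0(s-S)$. By (A.5), the $j$-th difference in (A.8) is $H[\rho_0\ell_j](tx)$ with $\rho_0=(1-\chi)e^{-s/2}$. Since $\|\mathcal D\rho_0\|_2\le CSe^{-S/2}$, Lemma 1 gives (A.8).

Next let $\rho_1(s)=\chi_0(s-S-1)$ and $\rho_2(v)=\chi(v/t)e^{(1-1/t)v/2}$. By unitarity of $H$,

$$w_{ij}=\int(\rho_1\ell_j)(s)\,(\rho_2\ell_i)(ts)\,ds=\int H[\rho_1\ell_j](tx)\,H[\rho_2\ell_i](x)\,dx.$$

Lemma 1 bounds $\sum_j|w_{ij}|$ by

$$9\|\mathcal D\rho_1\|_2\|\mathcal D\rho_2\|_2\le CS^{3/2}(tS)^{3/2}e^{(t-1)(S+1)/2},$$

which gives (A.9).

For (A.10), let $u=1/(1-z)$ and $W=e^{(t/2-1)_+(S+1)}$. By (A.5), $\sum_jw_{ij}z^j=\langle\rho,\ell_i\rangle$, where

$$\rho(v)=(u/t)\chi(v/t)e^{-(u/t-1/2)v}.$$

On its support, $|\rho^{(k)}(v)|\le Cu^k(u/t)We^{-(u-1)v/t}$ for $k\le2$. Also,

$$\int_0^{S+1}ue^{-(u-1)s}ds\le S+2,\qquad\int_0^{S+1}u^2se^{-(u-1)s}ds\le CS^2.$$

Hence $\|\rho\|_1\le CSW$ and $\|\mathcal D\rho\|_1\le CutS^2W$. Since $|\ell_i|\le1$ and $(i+\frac12)\langle\rho,\ell_i\rangle=\langle\mathcal D\rho,\ell_i\rangle$, we obtain

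$$|\langle\rho,\ell_i\rangle|\le CtS^2W\min\{1,u/(i+1)\}.$$

It remains to note that $\sum_{j\le i}z^j\ge u(1-e^{-(i+1)/u})\ge\frac12\min(i+1,u)$. Q.E.D.

**Lemma 3.** *Suppose that $F_k(0)=0$ and $|F_k(i+1)-F_k(i)|\le1+\sqrt{n\pi_k/(i+1)}$. Then, for $y\ge1$,*

$$\Pr\Big[\Big|\sum_kF_k(N_k)-\sum_k\mathrm EF_k\{Z(n\pi_{0k})\}\Big|>C\sqrt{ny}\Big]\le e^{-y}.$$

Proof. After enlarging $C$, it suffices to obtain the bound $10e^{-y}$. Both sums are at most $3n$ in absolute value, so we may assume $y\le n$. Split the increments to write $F_k=F_k^0+F_k^1-F_k^2$. Here $F_k^0$ is 1-Lipschitz, and the increments of $F_k^1$ and $F_k^2$ lie in $[0,\sqrt{n\pi_k/(i+1)}]$.

Changing one observation changes $\sum_kF^0_k(N_k)$ by at most 2. By McDiarmid's (1989) inequality, this sum is within $\sqrt{2ny}$ of its mean except with probability $2e^{-y}$. Its means under sample sizes $n$ and $Z(n)$ differ by at most $\mathrm E|Z(n)-n|\le\sqrt n$.

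For $F^1_k$, and likewise $F^2_k$, we use the Chernoff bounds

$$\Pr[\pm\{\sqrt{Z(x)}-\sqrt x\}\ge r]\le e^{-r^2}.$$

Put $n_\pm=(\sqrt n\pm\sqrt y)^2$. Except with probability $2e^{-y}$, we have $Z(n_-)\le n\le Z(n_+)$. By monotonicity, $\sum_kF^1_k(N_k)$ then lies between the corresponding sums for the first $Z(n_-)$ and the first $Z(n_+)$ observations of an infinite sample.

Each of these two sums has independent terms, and its $k$-th term is $2\sqrt{n\pi_k}$-Lipschitz in the square root of a Poisson count. Each is therefore sub-Gaussian with variance factor $Cn$. By (A.1) and $\mathrm E\{Z(x)+1\}^{-1}\le1/x$, the derivative of $\sum_k\mathrm EF^1_k\{Z(\nu\pi_{0k})\}$ in $\nu$ lies in $[0,\sqrt{n/\nu}]$. So the means at $\nu=n_\pm$ are within $2\sqrt{ny}$ of the mean at $\nu=n$. Adding the exceptional probabilities gives the result. Q.E.D.

We now prove the theorem. If $\Lambda_q<3/2$, then $\mathrm{pen}(q)\ge Ae^{-3}$, and it suffices that $A\ge e^3\psi(1)$. Otherwise write $\Lambda=\Lambda_q$, so that $\sqrt{q/n}=e^{-t\Lambda}$. Put

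$$a_k(j)=f_k(j+1)-f_k(j),\qquad h_k(i)=\sum_jw_{ij}a_k(j),\qquad F_k(i)=\sum_{l<i}h_k(l).$$

The error $\hat R_q-R_m$ has three parts. The first is the error in (A.3), which is at most $\psi(1)(q/n)^\gamma$. The second is $n^{-1}$ times the deviation in Lemma 3. By (A.1), the third is the bias

$$B=\frac1n\sum_k\int_0^{n\pi_{0k}}\big[\mathrm Ea_k\{Z(tx)\}-\mathrm Eh_k\{Z(x)\}\big]dx.$$

*Under (L).* Here $|a_k|\le C$, so (A.8) gives $|B|\le CSe^{-\Lambda}$. Apply Lemma 3 after dividing by the bound for $h_k$ from (A.9). With probability at least $1-e^{-y}$, the second part is at most

$$CS^3e^te^{(t-1)(\Lambda-1)}e^{-t\Lambda}\sqrt{y/q}\le CS^3e^{-\Lambda}\sqrt{y/q}.$$

Since $e^{-\Lambda}=(q/n)^\gamma$, (2.8) follows.

*Under (CM).* By (A.4), $a_k$ is a positive mixture of the sequences $z^j$, with total mass $f_k(1)\le C(1+\sqrt{m\pi_k})$. For the sequence $z^j$, the integrand in $B$ equals $\int(1-\chi)ue^{-us}J(tsx)ds$. For $s\ge1$,

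$$\Big|\int_0^xJ(sv)dv\Big|=\sqrt{x/s}\,|J_1(2\sqrt{sx})|\le\min(x,\sqrt x).$$

As $u\ge1$, it follows that

$$|B|\le Ce^{-S}\sum_k(\pi_{0k}+\sqrt{\pi_k\pi_{0k}})\le Ce^{-2\Lambda}.$$

By (A.10), (A.4) and $\sum_{j\le i}a_k(j)=f_k(i+1)$,

$$|h_k(i)|\le CS^2e^te^{(t/2-1)_+S}\{1+\sqrt{n\pi_k/(i+1)}\}.$$

Lemma 3 therefore bounds the second part by $CS^2e^{-\min(t,2)\Lambda}\sqrt{y/q}$. Since $e^{-\min(t,2)\Lambda}=(q/n)^\gamma$, (2.8) follows again. Q.E.D.

### A.2 Proof of Corollary 1

From (2.7), $\mathrm{pen}(q)/q\le\mathrm{pen}(1)\le4\,\mathrm{pen}(q)$. The second inequality uses $(1+x)^3e^{-x}\le4$ for $x\ge0$.

Apply (2.8) with $y=q_a+z$, where $z\ge0$. With probability at least $1-e^{-z}$, for all $a$ and all $\boldsymbol\pi\in\mathcal M_a$,

$$|\hat R_{q_a}(\boldsymbol\pi)-R_m(\boldsymbol\pi)|\le\mathrm{pen}(q_a)+z\,\mathrm{pen}(1)/2.$$

On this event, $R_m(\hat{\boldsymbol\pi})\le R_m(\boldsymbol\pi)+2\,\mathrm{pen}(q_a)+z\,\mathrm{pen}(1)$. Integration over $z$ gives (2.10). Q.E.D.

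### A.3 Proof of Theorem 2

The upper bound follows from Corollary 1. For the lower bound we use Assouad's method (see Tsybakov, 2009, Chapter 2) in the following form. Let $\sigma$ be uniform on $\{-1,1\}^d$. Suppose that changing one sign changes the law of the data by a Kullback–Leibler divergence of at most $1/4$. Then Pinsker's inequality gives $\Pr(\hat\sigma_l\ne\sigma_l)\ge1/4$ for every estimator and every $l$.

The next two lemmas hold for every bounded divergence and allow $m=\infty$.

**Lemma 4.** *With $d=\min\{q,m,n,\lfloor(K-1)/2\rfloor\}$, we have $\mathrm{Reg}\ge c\sqrt{d/n}$.*

Proof. Assume $d\ge1$. Choose $0<c_0<1/2$ with $\psi(2c_0)<\psi(1)$, and put $\delta=\sqrt{d/n}/4$. Take $d$ pairs of cells with true probabilities $c_0(1\pm\sigma_l\delta)/(2d)$, and one more cell for the remaining mass. Each of the $2^d$ candidates puts $1/d$ on one cell of each pair.

A chosen cell with true probability $v\le c_0/d$ contributes $d^{-1}\mathrm E\psi\{d\,\mathrm{Bin}(m,v)/m\}$ to $\psi(1)-R_m$. With $X\sim\mathrm{Bin}(m-1,v)$, the derivative of this contribution is

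$$\frac md\,\mathrm E\big[\psi\{d(X+1)/m\}-\psi(dX/m)\big]\ge\tfrac12\{\psi(2c_0+1)-\psi(2c_0)\}>0.$$

Here we used concavity, $d\le m$ and $\Pr(dX/m\le2c_0)\ge1/2$. For $m=\infty$, the same bound on the slope follows from concavity.

Each wrong choice thus costs at least $c\delta/d$. The Kullback–Leibler divergence between neighbors is at most $4nc_0\delta^2/\{d(1-\delta)\}<1/4$. Hence $\mathrm{Reg}\ge c\delta$. Q.E.D.

The next construction uses two priors on Poisson intensities, a device of Wu and Yang (2016) and Polyanskiy and Wu (2019). The latter authors also use Laguerre polynomials in their lower bounds. For $b>0$ and $1\le r\le\infty$, define

$$g_{b,r}(x)=b\,\mathrm E\psi\{Z(rx)/(rb)\},\quad g_{b,\infty}(x)=b\psi(x/b),\quad G(b,r,\eta)=\int_0^\infty g_{b,r}(x)H\eta(x)\,dx.$$

Each $g_{b,r}$ is concave and nondecreasing, vanishes at 0, and satisfies $g_{b,r}(x)\le b\psi(x/b)\le\psi(1)(b+x)$.

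Let $\eta\in C_c^\infty(0,\infty)$. Bessel's equation gives $xH\eta(x)=-H[(s\eta')'](x)$. Hence $H\eta$ decreases faster than any power, and $\int H\eta=\eta(0)=0$. By (A.5) and unitarity,

$$\int_0^\infty P_i(x/\tau)H\eta(x)\,dx=\int_0^\infty\eta(v/\tau)e^{-v/2}\ell_i(v)\,dv\qquad(\tau>0).\tag{A.11}$$

**Lemma 5.** *Let $M$ be finite, with $q\le n\le M\le m$ and $K\ge M+2$. Put $\tau=M/(n+n^{3/4})$, and let $S\ge2+\tau^{-1}\ln(n/q)$. Let $\eta$ be smooth and supported in $[S,S+1]$, with derivatives of orders $0,\dots,8$ bounded by 1. Then, for all $b>0$,*

$$\mathrm{Reg}\ge\frac{c\,|G(b,m/M,\eta)|}{S^4(1+b)^2}-C\sqrt{q/n}.\tag{A.12}$$

Proof. Write $g=g_{b,m/M}$. Changing the sign of $\eta$ if necessary, assume $G\ge0$.

*The priors.* The density $\mu(x)=3(1+x)^{-4}$ has mean $1/2$ and second moment 1. Four applications of Bessel's equation give $(1+x)^4|H\eta(x)|\le CS^4$. Take $\epsilon=c_1S^{-4}$ with a small absolute constant $c_1$. Then $\mu_\pm=\mu\pm\epsilon H\eta$ are probability densities between $\mu/2$ and $3\mu/2$.

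Put $I=\lfloor M/\{2q(1+b)^2\}\rfloor$. If $I=0$, then (A.12) is trivial for large $C$, because $\epsilon G\le C(1+b)$ and $(1+b)^{-1}\le\sqrt{2q/M}$. Assume $I\ge1$.

Take $q$ blocks, each consisting of two halves of $I$ cells. Given $\sigma$, draw independent weights $x_k$ from $\mu_{\sigma_l}$ on the first half of block $l$ and from $\mu_{-\sigma_l}$ on the second half. Give one extra cell the weight $M-qI$. The total weight $T$ has mean $M$ and variance at most $2M$. Set $\pi_{0k}=x_k/T$.

The candidate $\boldsymbol\pi^\sigma$ puts $b/M$ on each cell of the first half of block $l$ if $\sigma_l=1$, and on each cell of the second half otherwise. Its remaining mass goes to another extra cell, whose true probability is zero.

*Reduction to Poisson counts.* Observe independent counts $Z(x_k/\tau)$. Their total has mean $n+n^{3/4}$ and variance at most $Cn$, so it is below $n$ with probability at most $Cn^{-1/2}$. Any rule for $n$ observations can be applied to the first $n$ of these observations in random order, with an arbitrary choice if there are too few. The resulting Bayes regret exceeds the maximal regret of that rule by at most $Cn^{-1/2}$. It therefore suffices to bound the Bayes regret for the Poisson counts.

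*The signs cannot be recovered.* Given $\sigma$, the counts are independent. In a block cell their probabilities are $\bar P_i\pm\epsilon e_i\ge\bar P_i/2$, where $e_i$ is (A.11) and

$$\bar P_i=\tau\int P_i(v)\mu(\tau v)\,dv\ge\tau\mu\{\tau(i+1)\}\ge c\tau^{-3}(i+1)^{-4}.$$

This uses Jensen's inequality and $\tau\ge1/2$. By (A.6) with $k=2$,

$$\sum_i(i+1)^4e_i^2\le C(\tau S)^4e^{-\tau S}.$$

Hence the chi-square divergence between the two laws of a count, in either direction, is at most $Cc_1^2\tau^7e^{-\tau S}$. For small $c_1$ this is at most $e^{-\tau(S-1)}/8$.

Changing one sign affects $2I$ cells, and $I\le\tau n/q\le e^{\tau(S-1)}$. The Kullback–Leibler divergence between neighbors is thus at most $1/4$, so $\Pr(\hat\sigma_l\ne\sigma_l)\ge1/4$.

*The cost of errors.* By (A.3), and by (A.2) with $\xi=T/M$, every candidate satisfies

$$\Big|\psi(1)-R_m-M^{-1}{\sum}'g(x_k)\Big|\le\psi(1)(m^{-1/2}+|T/M-1|),$$

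where the sum is over its chosen half-blocks. The right side has mean at most $Cn^{-1/2}$.

Let $Y_l$ be the sum of $g(x_k)/M$ over the first half of block $l$ minus the sum over the second half. The Bayes regret of $\boldsymbol\pi^{\hat\sigma}$ is at least

$$\mathrm E\sum_l\sigma_lY_l\,1\{\hat\sigma_l\ne\sigma_l\}-Cn^{-1/2}.$$

Given $\sigma$, the variable $\sigma_lY_l$ has mean $2I\epsilon G/M$ and standard deviation at most $C(1+b)\sqrt I/M$. The expectation above is therefore at least $qI\epsilon G/(2M)-C\sqrt{q/M}$. Since $qI\ge M/\{4(1+b)^2\}$, (A.12) follows. Q.E.D.

For Theorem 2, take $M=m$ and $S=2\Lambda_q+4$. This $S$ is admissible because $n^{-1/4}\ln n<2$. Let $\eta(s)=\eta_0(s-S)$, where $\eta_0\ge0$ is a fixed nonzero smooth function supported in $[0,1]$ with the required derivative bounds. Lemma 4 gives $\mathrm{Reg}\ge c\sqrt{q/n}$, which absorbs the last term of (A.12). Thus, for every $b>0$,

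$$\mathrm{Reg}\ge\frac{c\,|G(b)|}{S^4(1+b)^2},\qquad G(b)=\sum_jb\psi(j/b)\,e_j,\tag{A.13}$$

where now $e_j=\langle\eta e^{-s/2},\ell_j\rangle$ and $\sum_je_j=0$.

*The total variation.* By (A.6), $\sum_je_j^2\ge ce^{-S}$ and $\sum_j(j+\frac12)^2e_j^2\le CS^2e^{-S}$. Hence some $j\le CS$ has $|e_j|\ge cS^{-1/2}e^{-S/2}$. Here $G(b)=2\sum_j\min(j,b)e_j$, so

$$G(0)=0,\qquad G(1)=-2e_0,\qquad G(j+1)-2G(j)+G(j-1)=-2e_j\quad(j\ge1).$$

Therefore $|G(b)|\ge cS^{-1/2}e^{-S/2}$ for some integer $1\le b\le CS$. Then (A.13) gives $\mathrm{Reg}\ge cS^{-7}e^{-\Lambda_q}$, as required.

*Condition (CM).* By (A.4) and (A.5),

$$G(b)=-b\iint\eta(s)\,ue^{-us}\,ds\,\kappa(dv),\qquad u=(1-e^{-v/b})^{-1}.$$

The integrand is nonnegative. Choose $v_0>0$ with $\kappa[v_0,\infty)>0$, and put $b=v_0/S$. For $v\ge v_0$ we have $u\le1+1/S$, so $us\le S+3$ on the support of $\eta$. Hence $|G(b)|\ge cS^{-1}e^{-S}$, and $\mathrm{Reg}\ge cS^{-5}(q/n)^{n/m}$. Together with $\mathrm{Reg}\ge c\sqrt{q/n}$, this gives (3.2). Q.E.D.

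### A.4 Proofs of Theorem 3 and Corollary 2

For a general $\phi$, we must show that some perturbation of arbitrarily high frequency changes the risk.

**Lemma 6.** *For every bounded divergence, $r\in[1,\infty]$ and $S_1>0$, there are $b>0$ and $\eta\in C_c^\infty(S_1,\infty)$ with $G(b,r,\eta)\ne0$.*

Proof. Suppose that all these quantities vanish.

If $r=\infty$, rescaling by $b$ gives $\int\psi\,H\eta=0$ for all $\eta\in C_c^\infty(0,\infty)$. In the variable $x=|\theta|^2$, $H$ is the Fourier transform of radial functions on $\mathbb R^2$. The Fourier transform of $\psi(|\theta|^2)$ is thus supported at the origin, so $\psi(|\theta|^2)$ is a polynomial. Being radial and $o(|\theta|^2)$, it is constant. This is a contradiction.

Let $r<\infty$. For $\beta>0$ and regular $\rho$, put $T_\beta(\rho)=\sum_j\psi(\beta j)\langle\rho,\ell_j\rangle$. By (A.6), $|T_\beta(\rho)|\le C_\beta\|\mathcal D^2\rho\|_2$, where $C_\beta$ denotes constants that may also depend on $\beta$ and $S_1$. By (A.11) with $\tau=1/r$, every $T_\beta$ vanishes on $C_c^\infty(S_1,\infty)$.

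Let $\chi=\chi_0(\cdot-S_1-1)$. Truncation at infinity shows that $T_\beta\{(1-\chi)\ell_i\}=0$. Hence $\psi(\beta i)=T_\beta(\chi\ell_i)=\Phi_\beta(i)$, where

$$\Phi_\beta(z)=\sum_{k\ge0}\binom zk\frac{(-1)^k}{k!}\,T_\beta(\chi e^{-s/2}s^k).$$

With $V=2(S_1+2)$, we have $|T_\beta(\chi e^{-s/2}s^k)|\le C_\beta V^k$. Also $|\binom zk|\le(2|z|)^k/k!+(2e)^k$. So $\Phi_\beta$ is entire, and

$$|\Phi_\beta(z)|\le C_\beta\exp\sqrt{8V|z|},\tag{A.14}$$

with $V$ independent of $\beta$.

For rational $\beta=k/l$, the function $\Phi_\beta(lz)-\Phi_1(kz)$ has order at most $1/2$ and vanishes at all nonnegative integers. By Jensen's formula it is zero. Thus $\Phi_\beta(z)=\Phi_1(\beta z)$. Taking $z=1$ and using continuity shows that $\Phi_1=\psi$ on $[0,\infty)$.

Taking $\beta$ large in (A.14) now shows that the entire function $\Phi_1(z^2)/z^2$ has exponential type zero. It is bounded on the real line, so it is constant by the Phragmén–Lindelöf theorem. Then $\psi$ is linear, which contradicts $\psi(1)>0$ and $\psi(x)=o(x)$. Q.E.D.

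Write $m^*=n\ln(2+n/q)$. In both directions of Theorem 3 we may pass to subsequences.

*Necessity.* Suppose that $\min(m,K)\ge2\delta m^*$ for a fixed $\delta>0$. If $n/q$ is bounded, Lemma 4 keeps Reg away from zero.

Otherwise assume $n/q\to\infty$, and put $M=\delta n\ln(n/q)$. Eventually $n\le M\le m$ and $K\ge M+2$, and Lemma 5 allows every $S\ge S_1=2+2/\delta$. We may assume $m/M\to r\in[1,\infty]$.

Lemma 6 supplies $b$ and $\eta$ with $G(b,r,\eta)\ne0$. By a partition of unity and multiplication by a constant, $\eta$ can be taken to satisfy Lemma 5 with a fixed $S\ge S_1$. Dominated convergence gives $G(b,m/M,\eta)\to G(b,r,\eta)$. Since $q/n\to0$, (A.12) gives $\liminf\mathrm{Reg}>0$.

*Sufficiency.* Suppose that $\min(m,K)=o(m^*)$, and let $m_0=\lceil\{\min(m,K)\,m^*\}^{1/2}\rceil$. If $m>m_0$, then $K=o(m_0)$. Since $\mathrm E^*\|\mathbf p^*-\boldsymbol\pi_0\|_1\le\sqrt{K/m}$, (2.3) gives

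$$|R_m-R_{m_0}|\le2\psi(\sqrt{K/m_0})\to0$$

uniformly. We may therefore assume $m=o(m^*)$.

Replacing $\psi(x)$ by $\min\{\psi(x),x\psi(\delta)/\delta\}$ changes every regret by at most $2\psi(\delta)$. Since $\delta>0$ is arbitrary, we may also assume (L). Three cases remain.

(i) If $m\ge n$, then $\Lambda_q\to\infty$, and Corollary 1 applies.

(ii) If $m<n$ and $m/n$ is bounded away from zero, then $q/m\to0$. The divergence computed from the first $m$ observations is unbiased for $R_m$, and one observation changes it by at most $C/m$. By McDiarmid's inequality, its minimizer has regret $O(\sqrt{q/m})$.

(iii) If $m/n\to0$, estimate $R_m$ by substituting $\mathbf p$ for $\boldsymbol\pi_0$. The $k$-th term of $\psi(1)-R_m$ is Lipschitz in $\pi_{0k}$, with constant $f_k(1)=\psi^*(m\pi_k)\le C$. At most $m/\delta$ cells have $m\pi_k>\delta$. Uniformly in $\boldsymbol\pi$, the error is thus at most

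$$2\psi^*(\delta)+C\sqrt{m/\delta}\,\|\mathbf p-\boldsymbol\pi_0\|_2.$$

We have $\mathrm E\|\mathbf p-\boldsymbol\pi_0\|_2\le n^{-1/2}$. Letting $n\to\infty$ and then $\delta\to0$ completes the proof of Theorem 3. Q.E.D.

For Corollary 2, condition on the observations used for fitting, and apply Theorem 3 with current sample size $n_1$ and future sample size $n$. In (a), $n=o\{n_1\ln(2+n_1/q)\}$, and the statement on refitting follows from (2.3). In (b), $n_1\ln(2+n_1)=O(n)$. So Theorem 3 with $q=1$ supplies two methods that return fixed vectors and for which the property fails. Q.E.D.

## References

Aamand, A., Aliakbarpour, M., Chen, J. Y., Silwal, S., Stevens, R., & Zou, L.-Y. (2026). A good way to find good hypotheses. arXiv:2612.03066.

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In B. N. Petrov & F. Csáki (Eds.), *Proceedings of the 2nd international symposium on information theory* (pp. 267-281). Budapest: Akadémiai Kiadó.

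Ali, S. M., & Silvey, S. D. (1966). A general class of coefficients of divergence of one distribution from another. *Journal of the Royal Statistical Society, B, 28*, 131-142.

Bousquet, O., Kane, D., & Moran, S. (2019). The optimal approximation factor in density estimation. *Conference on Learning Theory*, 318-341.

Cressie, N., & Read, T. R. C. (1984). Multinomial goodness-of-fit tests. *Journal of the Royal Statistical Society, B, 46*, 440-464.

Csiszár, I. (1963). Eine informationstheoretische Ungleichung und ihre Anwendung auf den Beweis der Ergodizität von Markoffschen Ketten. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences, A, 8*, 85-108.

Good, I. J., & Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika, 43*, 45-63.

Hao, Y., & Orlitsky, A. (2020). Data amplification: Instance-optimal property estimation. *International Conference on Machine Learning*.

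Jiao, J., Han, Y., & Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory, 64*, 6672-6706.

Kale, S., Shaeiri, A., & Talwar, K. (2026). Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in combinatorics* (pp. 148-188). Cambridge: Cambridge University Press.

Modak, E., Balakrishnan, S., & Suresh, A. T. (2025). On robust hypothesis testing with respect to the Hellinger distance. arXiv:2510.16750.

Ogasawara, H. (2017). *A family of the information criteria using the phi-divergence for categorical data*. Discussion Paper No. 188, Otaru University of Commerce.

Orlitsky, A., Suresh, A. T., & Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences, 113*, 13283-13288.

Polyanskiy, Y., & Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

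Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). Providence, RI: American Mathematical Society.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Valiant, G., & Valiant, P. (2011). The power of linear estimators. *IEEE Symposium on Foundations of Computer Science*, 403-412.

Valiant, G., & Valiant, P. (2016). Instance optimal learning of discrete distributions. *ACM Symposium on Theory of Computing*, 142-155.

Werner, R. (1984). Quantum harmonic analysis on phase space. *Journal of Mathematical Physics, 25*, 1404-1411.

Wu, Y., & Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory, 62*, 3702-3720.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics, 13*, 768-774.
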